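\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\HH{{\mathcal H}}
\def\PP{{\mathcal P}}
\def\ZZ{{\mathcal Z}}
\def\phi{\varphi}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Diffusive systems and repeated singular values\\ of weighted Hankel operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often a non-zero singular value of a compact integral operator with kernel
$t^\alpha h(t+\tau)\tau^\alpha$ can be repeated. For Hankel operators ($\alpha=0$) it is known
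that there is no restriction. For $-1/2<\alpha<0$, a range that includes Glover's operator, we
prove that a singular value exceeded by $n$ others has multiplicity at most $n+2$, together with
a Courant-type bound on the zeros of Schmidt vectors. We then construct diffusive systems for
which the multiplicity bound is attained when $n\le 2$, and for which the multiplicity is of
order $\sqrt n$ in general. For $\alpha>0$ the same construction gives every multiplicity for
every $n$.
\end{abstract}

\section{Introduction}

The subject of this paper is the repetition of singular values of the weighted Hankel operators
attached to a linear system. We first obtain restrictions that need no positivity or smoothness
of the impulse response, and afterwards build diffusive systems with singular values of high
multiplicity.

Let the impulse response $h:(0,\infty)\to\CC$ be locally integrable, and let $w$ be a positive
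continuous weight. As in Abusaksaka and Partington \cite{AP}, we put
\[
(\Gamma_{h,w}u)(t)=\int_0^\infty w(t)h(t+\tau)w(\tau)u(\tau)\,d\tau ,
\]
initially for continuous $u$ with compact support in $(0,\infty)$. We call $\Gamma_{h,w}$ bounded
or compact if it has such an extension to $L^2(0,\infty)$. The system is \emph{diffusive} if
\begin{equation}\label{eq:diff}
h(t)=\int e^{tp}\,d\mu(p)
\end{equation}
for a measure $\mu$ on the left half-plane. In our examples $\mu$ will be a real signed measure
on $\RR_-=(-\infty,0)$.

The main weights of interest are $w(t)=t^\alpha$ with $\alpha>-1/2$. The choice $\alpha=0$ gives
the Hankel operator, and $\alpha=-1/4$ gives Glover's operator
$\Theta=\pi^{-1/2}\Gamma_{h,w}$ \cite{GLP}. The latter has Hilbert--Schmidt norm $\|h\|_2$, and if
$\sigma_1\ge\sigma_2\ge\ldots$ are its singular values, then
$(\sum_{j>k}\sigma_j^2)^{1/2}$ is a lower bound for the $L^2$ error of any model of degree $k$.
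One would therefore like to know what these singular values can be.

For $\alpha=0$ the answer is classical. Every non-increasing sequence tending to zero is a
sequence of Hankel singular values, by work of Ober \cite{ober} and Treil \cite{treil}; for
instance, an all-pass system of degree $m$ has $m$ equal ones. Megretskii, Peller and Treil
\cite{MPT} went on to describe all self-adjoint Hankel operators up to unitary equivalence. One
of their conditions is that the multiplicities of eigenvalues $\lambda$ and $-\lambda$ differ by
at most one. See \cite{PT,push} for recent work on positive Hankel operators. For $\alpha\ne0$
there are criteria for boundedness and for membership of Schatten classes \cite{JP,AP}, and
results on the absolutely continuous spectrum \cite{FP}, but we know of no earlier study of the
multiplicities of singular values for general $h$.

We say that a singular value $\sigma>0$ of a compact operator has \emph{type} $(n,m)$ if exactly
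$n$ terms of the sequence $(\sigma_j)$ exceed $\sigma$ and exactly $m$ are equal to it. The types
that can occur turn out to depend on the sign of $\alpha$.
\begin{itemize}
\item If $-1/2<\alpha<0$, then always $m\le n+2$ (Theorem~\ref{thm:upper}). In particular,
Glover's operator has no analogue of an all-pass system of degree three or more.
\item In the same range, type $(n,m)$ occurs whenever $n\ge\lfloor (m-1)^2/4\rfloor$
(Corollary~\ref{cor:types}). The two conditions agree for $m\le4$. For larger $m$ there is a gap
between them, which we do not close.
\item If $\alpha>0$, then every type occurs (Corollary~\ref{cor:types}).
\end{itemize}
Moreover, the balance between $\lambda$ and $-\lambda$ fails by an arbitrarily large amount for
every non-zero $\alpha>-1/2$ (Theorem~\ref{thm:exist}). For $-1/2<\alpha<0$ it is replaced by the
one-sided inequality in Theorem~\ref{thm:upper}(ii).

Throughout, eigenvalues and zeros are counted with multiplicity, and $\CC_+$ is the open right
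half-plane. The Laplace transforms of $f,g,\ldots$ are written $F,G,\ldots$.

\section{Multiplicities of singular values}

\subsection{Upper bounds}

Put $W=w^{-2}$ and $\HH=L^2(0,\infty;W(t)\,dt)$, so that $u\mapsto f=wu$ is a unitary map from
$L^2(0,\infty)$ onto $\HH$. When $\Gamma=\Gamma_{h,w}$ is bounded, we define an antilinear
operator $K=K_h$ on $\HH$ by $K(wu)=w\,\overline{\Gamma u}$. For $f,g\in C_c^\infty(0,\infty)$ we
have
\begin{equation}\label{eq:form}
\langle g,Kf\rangle=\int_0^\infty h(t)\,(f*g)(t)\,dt .
\end{equation}
Hence $K$ is self-adjoint when $\HH$ is regarded as a real Hilbert space with inner product
$\re\langle\cdot,\cdot\rangle$. Also $K^2$ is unitarily equivalent to $\Gamma^*\Gamma$, and for
$\sigma>0$
\[
\ker(K^2-\sigma^2)=\ker(K-\sigma)\oplus i\ker(K-\sigma).
\]
Thus, if $\Gamma$ is compact, its non-zero singular values are the positive eigenvalues of $K$,
counted with their real multiplicities. If $h$ is real, then the restriction of $K$ to
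real-valued functions has the same eigenvalues and multiplicities as $\Gamma$.

In this subsection we assume that $W\in C^2(0,\infty)$ and that, for some constant $\beta<1$,
\begin{equation}\label{eq:W}
W''(t)<0 \quad\hbox{and}\quad tW'(t)\le\beta W(t)\qquad(t>0).
\end{equation}
Being positive and concave, $W$ is then increasing. The weight $w(t)=t^\alpha$ satisfies
\eqref{eq:W} for $-1/2<\alpha<0$, with $\beta=-2\alpha$.

Let $D$ be the closure in $\HH$ of the operator $d/dt$ defined on $C_c^\infty(0,\infty)$. We give
$\dom D$ and $\dom D^*$ their graph norms, and write $\rho=W'/W$.

\begin{lem}\label{lem:D}
Suppose that \eqref{eq:W} holds.\\
(i) We have $\dom D\subset\dom D^*$, and for $f\in\dom D$
\begin{equation}\label{eq:Dstar}
D^*f=-Df-\rho f,\qquad 2\re\langle Df,\rho f\rangle=\int_0^\infty|W''|\,|f|^2\,dt .
\end{equation}
(ii) The inclusion $J:\dom D\to\dom D^*$ is bounded, and its range is closed and of complex
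codimension at most one.\\
(iii) If $\Gamma_{h,w}$ is bounded, then $K$ maps $\dom D$ into $\dom D^*$, and $D^*Kf=KDf$ for
$f\in\dom D$.
\end{lem}

\begin{proof}
(i) For $f\in C_c^\infty(0,\infty)$, integration by parts gives \eqref{eq:Dstar}, and also
\[
2\re\langle f',f/t\rangle=-\int_0^\infty(W/t)'\,|f|^2\,dt\ge(1-\beta)\|f/t\|^2 .
\]
Since $0\le\rho\le\beta/t$, it follows that $\|\rho f\|\le C\|Df\|$. We may now pass to the
closure.

(ii) By (i) we have $\|Df\|\le\|D^*f\|\le(1+C)\|Df\|$ on $\dom D$, so $J$ is bounded and has
closed range. If $f\in\dom D^*$, then $v=Wf$ is locally absolutely continuous and
$D^*f=-v'/W$. The square of the graph norm is therefore
\[
\int_0^\infty(|v|^2+|v'|^2)\,\frac{dt}{W}.
\]
As $1/W$ is decreasing, $v'\in L^2(0,1)$ and the value $v(0)$ exists. For the same reason, the
right translations form a strongly continuous contraction semigroup on $L^2(dt/W)$.

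Suppose that $v(0)=0$. Translating to the right and cutting off at infinity, we can approximate
$v$ in the above norm by functions $v_j$ of Sobolev class $H^1$ with compact support in
$(0,\infty)$. Each $v_j/W$ lies in $\dom D$, and hence so does $f$.

(iii) Since $f'*g=f*g'$, formula \eqref{eq:form} gives
$\langle Dg,Kf\rangle=\langle g,KDf\rangle$ for test functions. By continuity this holds for all
$f,g\in\dom D$.
\end{proof}

For a real unweighted Hankel operator, differentiation takes an eigenfunction that vanishes at
the origin to an eigenfunction with the opposite eigenvalue. Commutation relations of this kind
underlie the multiplicity conditions in \cite{MPT}; see also \cite[Sec.~1.10]{push}. In the
presence of a weight the derivative is no longer an eigenfunction, but it can serve as a trial
function, as in Levine and Weinberger's comparison of Dirichlet and Neumann eigenvalues
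\cite{LW}. Since $h$ has no smoothness, we use an index argument to find enough eigenfunctions
that can be differentiated.

\begin{thm}\label{thm:upper}
Suppose that $W=w^{-2}$ satisfies \eqref{eq:W} and that $\Gamma_{h,w}$ is compact.\\
(i) If a singular value of $\Gamma_{h,w}$ has type $(n,m)$, then $m\le n+2$.\\
(ii) If $h$ is real and $\lambda\ne0$ is an eigenvalue of multiplicity $m$, then at least $m-1$
eigenvalues have sign opposite to that of $\lambda$ and modulus strictly greater than
$|\lambda|$.
\end{thm}

\begin{proof}
(i) Let $\sigma$ be the singular value and let $E=\ker(K-\sigma)$, a space of real dimension
$m$. By Lemma~\ref{lem:D}(iii) we have $(Kf,D^*Kf)=(Kf,KDf)$ for $f\in\dom D$, so $K$ is compact
as a map from $\dom D$ to $\dom D^*$. By Lemma~\ref{lem:D}(ii), the real-linear operator
\[
\sigma J-K:\dom D\to\dom D^*
\]
is Fredholm, of index at least $-2$.

Its range is annihilated by the functionals $\re\langle\cdot,e\rangle$ with $e\in E$. These form
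an $m$-dimensional space of continuous functionals on $\dom D^*$, because $\dom D^*$ is dense in
$\HH$. The cokernel thus has dimension at least $m$. Hence the kernel, which is $E\cap\dom D$,
has dimension at least $m-2$.

Take a non-zero $f\in E\cap\dom D$ and put $g=iDf$. As $K$ is antilinear,
\[
Kg=-iD^*Kf=-i\sigma D^*f=\sigma(g+i\rho f).
\]
By \eqref{eq:Dstar},
\[
\re\langle Kg,g\rangle=\sigma\|g\|^2+\frac\sigma2\int_0^\infty|W''|\,|f|^2\,dt>\sigma\|g\|^2 .
\]
In particular $g\ne0$. So $K-\sigma$ is positive definite on a real subspace of dimension at
least $m-2$, and the minimax principle gives $n\ge m-2$.

(ii) We repeat the argument in the spaces of real-valued functions. There $\lambda J-K$ has
index at least $-1$, so $\ker(K-\lambda)\cap\dom D$ has dimension at least $m-1$. For non-zero
$f$ in this space we have $KDf=-\lambda(Df+\rho f)$, whence
$\langle-\lambda^{-1}KDf,Df\rangle>\|Df\|^2$. Therefore $-\lambda^{-1}\Gamma_{h,w}$ has at least
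$m-1$ eigenvalues greater than $1$.
\end{proof}

For Glover's operator this reads as follows. The second assertion resembles the
Perron--Frobenius theorem, although $h$ may change sign.

\begin{cor}\label{cor:glover}
Let $h\in L^2(0,\infty)$ be non-zero. The singular values of $\Theta$ satisfy
\[
\sigma_{2k+1}<\sigma_k\qquad\hbox{whenever }\sigma_k>0 .
\]
If $h$ is real, then every eigenvalue of $\Theta$ of maximal modulus is simple.
\end{cor}

\begin{proof}
The operator $\Theta$ is Hilbert--Schmidt. If $\sigma_k=\sigma_{2k+1}>0$ had type $(n,m)$, then
$n\le k-1$ and $m\ge2k+1-n\ge n+3$, contrary to Theorem~\ref{thm:upper}(i). The last statement
follows from part (ii).
\end{proof}

\subsection{Zeros of Schmidt vectors}

From now on $w(t)=t^\alpha$ with $\alpha>-1/2$. We put $\beta=-2\alpha<1$, so that
$W(t)=t^\beta$. For $p\in\CC_+$ the functionals $f\mapsto F^{(j)}(p)$ are continuous on $\HH$.

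A basic fact in the theory of Adamjan, Arov and Krein \cite{AAK} is that, for a singular value of
type $(n,1)$ of a compact Hankel operator, the Laplace transform of the Schmidt vector has
exactly $n$ zeros in $\CC_+$. For negative $\alpha$ there is an inequality instead, reminiscent
of Courant's nodal theorem. Compactness is not needed.

\begin{thm}\label{thm:zeros}
Let $-1/2<\alpha<0$ and let $\Gamma=\Gamma_{h,w}$ be bounded. Suppose that
$\Gamma u=\sigma\overline u$ with $\sigma>0$ and $u\ne0$, and that the spectral subspace of
$|\Gamma|$ for $(\sigma,\infty)$ has finite dimension $n$. Then the Laplace transform of
$t^\alpha u(t)$ has at most $n$ zeros in $\CC_+$.
\end{thm}

\begin{proof}
Put $f=wu$, so that $Kf=\sigma f$. Suppose that $F$ vanishes to order at least $r_l$ at finitely
many distinct points $p_l\in\CC_+$, and let $r=\sum r_l$. Let $\ZZ\subset\HH$ be the closed
subspace of finite codimension defined by these vanishing conditions.

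Take a non-zero $\kappa$ in the $r$-dimensional space spanned by the functions
$t^je^{-\overline{p_l}t}$, $0\le j<r_l$, and let $\phi$ be its Laplace transform. Extending $f$
by zero to $\RR$, we set
\[
g_+=\kappa*f,\qquad g_-(t)=\int_0^\infty\overline{\kappa(\tau)}f(t+\tau)\,d\tau .
\]
Both functions are dominated by a multiple of the Hardy--Littlewood maximal function of $f$. The
maximal operator is bounded on $L^2(\RR;|t|^\beta dt)$ for $|\beta|<1$ \cite{muck}, so $g_\pm$
depend continuously on $f$. We claim that for every $f\in\ZZ$ the function $g_-$ vanishes on
$\RR_-$, and that
\begin{multline}\label{eq:key}
2\re\langle\kappa*g_-,f\rangle-\|g_+\|^2-\|g_-\|^2\\
\ge c\iint_{\CC_+}|\phi(p)-\phi(-\overline p)|^2\,|F(p)|^2\,\frac{dx\,dy}{x^{1+\beta}},
\end{multline}
where $p=x+iy$ and $c>0$ depends only on $\beta$.

Since $\ZZ$ has finite codimension, $\ZZ\cap L^2$ is dense in $\ZZ$. By continuity and Fatou's
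lemma it is enough to prove the claim for $f\in\ZZ\cap L^2$. Put
$\phi^\#(p)=\overline{\phi(-\overline p)}$. The poles of $\phi^\#$ are cancelled by zeros of $F$,
so $\phi^\#F\in H^2(\CC_+)$. Its boundary function $\overline\phi F$ is the Fourier transform of
$g_-$. Hence $g_-$ vanishes on $\RR_-$, and $G_-=\phi^\#F$, while $G_+=\phi F$.

Now $t^\beta$ is a positive multiple of $\int_0^\infty(1-e^{-2xt})x^{-1-\beta}\,dx$. Plancherel's
theorem therefore gives
\[
\langle g_1,g_2\rangle=c\int_0^\infty\int_\RR
\Big[(G_1\overline{G_2})(iy)-(G_1\overline{G_2})(x+iy)\Big]\,dy\,\frac{dx}{x^{1+\beta}}
\]
for $g_1,g_2\in\HH\cap L^2$. We apply this to the three terms on the left of \eqref{eq:key}.
Their integrands combine to give
\[
\big(2\re(\phi\phi^\#)-|\phi|^2-|\phi^\#|^2\big)|F|^2=-|\phi(p)-\phi(-\overline p)|^2|F|^2 ,
\]
which vanishes on the imaginary axis. This proves the claim.

Return to the eigenvector $f$. The right side of \eqref{eq:key} is strictly positive, because
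$\phi$ is not constant. From \eqref{eq:form} we have
$\langle g_2,K(\kappa*g_1)\rangle=\langle\kappa*g_2,Kg_1\rangle$, first for test functions (by
truncating $\kappa$) and then for all $g_1,g_2\in\HH$. Consequently
\[
\|g_-\|\,\|Kg_+\|\ge\re\langle g_-,Kg_+\rangle=\sigma\re\langle\kappa*g_-,f\rangle
>\sigma\|g_+\|\,\|g_-\| .
\]
Thus $\|Kg\|>\sigma\|g\|$ for every non-zero $g$ of the form $\kappa*f$. These functions form a
complex space of dimension $r$, and so $r\le n$.
\end{proof}

As with Cheng's bounds for eigenvalues on surfaces \cite{cheng}, a restriction on zeros yields a
restriction on multiplicity.

\begin{cor}\label{cor:norm}
Let $-1/2<\alpha<0$ and let $\Gamma=\Gamma_{h,w}$ be bounded and non-zero. Then the space
$\{u:\|\Gamma u\|=\|\Gamma\|\,\|u\|\}$ has dimension at most two. In particular, $\Gamma$ is not
a multiple of a partial isometry of rank greater than two.
\end{cor}

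\begin{proof}
By Theorem~\ref{thm:zeros} with $n=0$, the real-linear map $f\mapsto F(1)\in\CC$ is injective on
$\ker(K-\|\Gamma\|)$.
\end{proof}

\begin{rem}
In this range of $\alpha$ the Laplace transform of $\HH$ is a complete Pick space.
Corollary~\ref{cor:norm} may be compared, by duality, with the factorization theorems of Jury and
Martin \cite{JM} and of Aleman, Hartz, McCarthy and Richter \cite{AHMR}. These express each
element of the weak product of such a space as a single product of two functions.
\end{rem}

\subsection{Diffusive systems with prescribed multiplicities}

We first observe that repetition is the only source of restrictions. For $\alpha=0$ the
existence of a Hankel operator with the eigenvalues below is contained in \cite{MPT}.

\begin{prop}\label{prop:distinct}
Let $\alpha>-1/2$, and let $(\lambda_j)$ be a sequence of distinct non-zero real numbers that is
finite or tends to zero. Then there is a finite real measure $\mu$ on $\RR_-$ such that, with $h$
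given by \eqref{eq:diff}, the operator $\Gamma_{h,w}$ is compact and its non-zero eigenvalues are
the $\lambda_j$, each of them simple.
\end{prop}

\begin{proof}
Choose a decreasing sequence $\delta_j>0$ such that the intervals
$[\lambda_j-2\delta_j,\lambda_j+2\delta_j]$ are disjoint and omit $0$. The set $S$ of real
sequences $c$ with $|c_j-\lambda_j|\le\delta_j$ for all $j$ is convex, and compact in the
supremum norm.

Let $u_j\in L^2(0,\infty)$ be the positive unit vector proportional to $t^\alpha e^{-x_jt}$.
These vectors tend weakly to zero as $x_j\to0$. We may therefore choose $0<x_j\le2^{-j}$
successively so that, if $(v_j)$ is the Gram--Schmidt orthonormalization of $(u_j)$, then
\[
\big\|c_j\langle\cdot,u_j\rangle u_j-c_j\langle\cdot,v_j\rangle v_j\big\|\le2^{-j}\delta_j
\qquad(c\in S).
\]
The series $T(c)=\sum c_j\langle\cdot,u_j\rangle u_j$ converges in norm, uniformly on $S$. Its
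sum is $\Gamma_{h,w}$ for a measure with masses $O(x_j^{2\alpha+1})$ at the points $-x_j$.

The $N$th partial sum is within $2^{-N}\delta_N$ of the orthogonal sum of the preceding one and
$c_N\langle\cdot,v_N\rangle v_N$. By Weyl's inequality and induction on $N$, the non-zero
eigenvalues of $T(c)$ can be listed as $\ell_j(c)$ with $|\ell_j(c)-c_j|\le\delta_j$. They lie in
disjoint intervals, so they are simple and continuous in $c$. By Schauder's theorem the map
$c\mapsto(\lambda_j+c_j-\ell_j(c))_j$ has a fixed point in $S$, and there $\ell_j(c)=\lambda_j$
for all $j$.
\end{proof}

Using both signs, we obtain as singular values every non-increasing null sequence in which no
positive number appears three times. Higher multiplicities require exact cancellations, and we
shall produce them one at a time.

For the rest of this subsection all functions of $t$, including the elements of $\HH$, are
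real-valued. Thus
\begin{equation}\label{eq:Kreal}
(K_hf)(t)=t^{-\beta}\int_0^\infty h(t+\tau)f(\tau)\,d\tau .
\end{equation}
Let $\PP$ be the real span of the functions $t^je^{-at}$ with $a>0$ and $j=0,1,\ldots$. For
$h\in\PP$ the operator $K_h$ has finite rank, and its range lies in $t^{-\beta}\PP$. For
$h(t)=e^{-pt}$ we have $\langle K_hf,g\rangle=F(p)G(p)$.

The dilations $(U_\eps f)(t)=\eps^{(1+\beta)/2}f(\eps t)$ are unitary on $\HH$, and $U_\eps$ and
$U_\eps^{-1}$ tend weakly to zero as $\eps\to0$. The operator $U_\eps K_hU_\eps^{-1}$ corresponds
to the impulse response $\eps^{1-\beta}h(\eps t)$.

Our building block is a system with a single multiple pole, whose eigenvalues can be found
exactly. It is here that the sign of $\alpha$ makes itself felt.

\begin{lem}\label{lem:block}
Let $d\ge0$ be an integer, let $e_j(t)=t^{j-\beta}e^{-t}$, and let $V$ be the span of
$e_0,\ldots,e_d$.\\
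(i) If $y\in V$, and $g\in\HH$ satisfies $G(1)\ne0$, then there is a unique polynomial $q$ of
degree at most $d$ such that $K_hg=y$ for $h(t)=q(t)e^{-t}$. It depends continuously on
$(g,y)$.\\
(ii) Let $R_d$ be the operator $K_h$ obtained from $g=y=e_d$. Its non-zero eigenvalues are $1$
and
\[
(-1)^j\prod_{i=0}^{j-1}\frac{d-i}{d-i+2\alpha},\qquad j=1,\ldots,d .
\]
These last $d$ numbers have modulus greater than $1$ if $\alpha<0$, and less than $1$ if
$\alpha>0$.
\end{lem}

\begin{proof}
(i) On polynomials of degree at most $d$, the map
$q\mapsto\int_0^\infty q(t+\tau)e^{-\tau}g(\tau)\,d\tau$ is triangular. Its diagonal entries
equal $G(1)$, and all its entries are continuous in $g$.

(ii) We differentiate the identity $\int_0^\infty h(t+\tau)e_d(\tau)\,d\tau=t^de^{-t}$ a total of
$j\le d$ times and integrate by parts. There are no boundary terms, since $e_d^{(i)}(0)=0$ for
$i<d$. This gives
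\[
R_d\,e_d^{(j)}=(-1)^jt^{-\beta}(t^de^{-t})^{(j)} .
\]
Modulo the span of $e_{d-j+1},\ldots,e_d$, we have
\[
e_d^{(j)}\equiv\prod_{i=0}^{j-1}(d-i-\beta)\;e_{d-j},\qquad
t^{-\beta}(t^de^{-t})^{(j)}\equiv\prod_{i=0}^{j-1}(d-i)\;e_{d-j}.
\]
Hence $R_d$, whose range lies in $V$, is triangular on $V$ in the basis $e_d,\ldots,e_0$, with
the stated diagonal entries.
\end{proof}

For $h\in\PP$ let $E_\pm=\ker(K_h\mp I)$, and let $f_1^\pm,\ldots,f_{m_\pm}^\pm$ be bases of these
spaces. If exactly $n$ eigenvalues of $K_h$ have modulus greater than $1$, we say that $h$ has
\emph{data} $(n,m_+,m_-)$. We call $h$ \emph{transversal} if the functions
\begin{equation}\label{eq:trans}
F_i^+F_j^+\quad(i\le j\le m_+),\qquad F_i^-F_j^-\quad(i\le j\le m_-),
\end{equation}
taken together, are linearly independent on $(0,\infty)$. The choice of bases is immaterial. This
is a form of Arnold's transversality condition, and its use to preserve multiplicities under
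perturbation follows Colin de Verdi\`ere \cite{CdV}.

\begin{lem}\label{lem:glue}
Let $\alpha\ne0$, and let $h_0\in\PP$ be transversal with data $(n,m_+,m_-)$. Then there is a
transversal $h\in\PP$ with data $(n',m_++1,m_-)$, where $n'\le n+m_+$ if $\alpha<0$, and $n'=n$
if $\alpha>0$.
\end{lem}

\begin{proof}
We shall add to $h_0$ a system close to a very slow copy of the one in
Lemma~\ref{lem:block}(ii), and then correct the sum. Write $K_0=K_{h_0}$, and take the bases
$f_i^\pm$ to be orthonormal. As $E_\pm\subset t^{-\beta}\PP$, the elements of $E_\pm$ have
moments of all orders, and their Laplace transforms are analytic near $0$.

\medskip\noindent\emph{Step 1: the limiting form of the new eigenvector.}
Choose a monic real polynomial $\eta$, of degree $d$ say, such that
\begin{equation}\label{eq:eta}
\int_0^\infty f(t)\eta(t)\,dt=0\qquad(f\in E_+).
\end{equation}
If $\alpha<0$ we take $d\le m_+$, as we may by counting dimensions. If $\alpha>0$ we take $d$ so
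large that no non-zero $f\in E_+$ has a Laplace transform vanishing to order $d$ at $0$. The
moments of order less than $d$ then span the dual of $E_+$, so $\eta$ exists in this case too.

For $\eps\ge0$ put $y_\eps(t)=t^{-\beta}\eta(t)e^{-\eps t}$. Although $y_0\notin\HH$, for each
$h\in\PP$ formula \eqref{eq:Kreal} defines an element $K_hy_\eps\in\HH$ that is continuous in
$\eps\ge0$. By Fubini's theorem and \eqref{eq:eta} we have $K_0y_0\perp E_+$. So there is a unique
$\xi_0\perp E_+$ with $(I-K_0)\xi_0=K_0y_0$. Put $g_0=y_0+\xi_0$. Since
$\xi_0=K_0g_0\in t^{-\beta}\PP$, there is a constant $c>0$ with
\[
G_0(p)\sim c\,p^{\beta-d-1}\qquad(p\downarrow0).
\]

We claim that the functions \eqref{eq:trans}, the functions $G_0F_i^+$ and the function $G_0^2$
are together linearly independent. A linear relation among them makes $aG_0^2+FG_0$ analytic at
$0$, for some $a\in\RR$ and $f\in E_+$. As $G_0(p)\to\infty$, we must have $a=0$. If $f\ne0$ and
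$F$ vanishes to order exactly $l$ at $0$, then $FG_0$ is asymptotic to a non-zero multiple of
$p^{l+\beta-d-1}$. The exponent is not an integer if $\alpha<0$, and it is negative if
$\alpha>0$, so this is impossible. Hence $f=0$, and the claim follows from the transversality of
$h_0$.

\medskip\noindent\emph{Step 2: correction parameters.}
Let $L$ be the number of functions in the list just considered, omitting $G_0^2$. Choose points
$p_1,\ldots,p_L>0$ at which their values form an invertible matrix $A$. For $b\in\RR^L$ let $K_b$
be the operator corresponding to $h_0(t)+\sum_lb_le^{-p_lt}$. The entries of the vector $Ab$ are
then
\[
\langle(K_b-K_0)f_i^\pm,f_j^\pm\rangle\quad(i\le j)\qquad\hbox{and}\qquad
\langle(K_b-K_0)g_0,f_i^+\rangle .
\]
(If $L=0$, there are no parameters, and no equations to be solved below.) From now on $b$ lies in
a small fixed ball and $\eps>0$ is small. The symbol $o(1)$ refers to $\eps\to0$, uniformly in
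$b$, and the constants implied by $O(\cdot)$ are independent of $\eps$.

\medskip\noindent\emph{Step 3: the new eigenvector.}
Let $P$ be the orthogonal projection onto $E_+^\perp$. The compression of $I-K_b$ to $E_+^\perp$
is invertible, so there is a unique $\xi\in E_+^\perp$ with $P(I-K_b)\xi=PK_by_\eps$. It satisfies
$\xi=\xi_0+O(|b|)+o(1)$. Put $g=y_\eps+\xi$, so that $PK_bg=\xi$. Since
$\langle K_0g,f_i^+\rangle=\langle K_0y_\eps,f_i^+\rangle=o(1)$, we have
\begin{equation}\label{eq:Phi}
\Phi_i:=\langle K_bg,f_i^+\rangle=\langle(K_b-K_0)g_0,f_i^+\rangle+O(|b|^2)+o(1).
\end{equation}

Let $c_\eps=\eps^{d+(1-\beta)/2}$. The function
\[
c_\eps U_\eps^{-1}y_\eps=t^{-\beta}\eps^d\eta(t/\eps)e^{-t}
\]
lies in $V$ and tends to $e_d$. Also $c_\eps U_\eps^{-1}g\to e_d$, because $c_\eps\to0$ and $\xi$
is bounded. We apply Lemma~\ref{lem:block}(i) to this pair and dilate. The result is an operator
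$K'$, given by an element of $\PP$ and continuous in $b$, such that
\[
K'g=y_\eps,\qquad K'=U_\eps R_dU_\eps^{-1}+o(1)\quad\hbox{in norm}.
\]
Set $K=K_b+K'$. If all the $\Phi_i$ vanish, then $K_bg=\xi$, and so $Kg=g$.

\medskip\noindent\emph{Step 4: the old eigenvectors.}
The ranges of $K_0$ and $U_\eps R_dU_\eps^{-1}$ have fixed finite dimensions and become
orthogonal as $\eps\to0$. Hence the eigenvalues of $K$ are within $O(|b|)+o(1)$ of those of
$K_0\oplus R_d$. By Lemma~\ref{lem:block}(ii), $K$ has a cluster of $m_++1$ eigenvalues near $1$
and a cluster of $m_-$ eigenvalues near $-1$. The rest of its spectrum stays a fixed distance
from $\pm1$, and contains $n'$ eigenvalues of modulus greater than $1$, where $n'=n+d$ if
$\alpha<0$ and $n'=n$ if $\alpha>0$.

Let $\Pi^\pm$ be the spectral projections for the two clusters; they are continuous in $b$. As
$K'f_i^\pm=o(1)$, we have $(K\mp I)f_i^\pm=O(|b|)+o(1)$. By the spectral gap, the same estimate
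holds for $(I-\Pi^\pm)f_i^\pm$. Therefore
\begin{equation}\label{eq:Psi}
\Psi_{ij}^\pm:=\langle(K\mp I)\Pi^\pm f_i^\pm,\Pi^\pm f_j^\pm\rangle
=\langle(K_b-K_0)f_i^\pm,f_j^\pm\rangle+O(|b|^2)+o(1).
\end{equation}

\medskip\noindent\emph{Step 5: solving the equations.}
By \eqref{eq:Phi} and \eqref{eq:Psi}, the numbers $\Psi_{ij}^\pm$ $(i\le j)$ and $\Phi_i$ form a
continuous function of $b$ of the form
\[
N_\eps(b)=Ab+O(|b|^2)+o(1).
\]
For each sufficiently small $r>0$, the map $b\mapsto b-A^{-1}N_\eps(b)$ sends the ball $|b|\le r$
into itself once $\eps$ is small enough. Brouwer's theorem provides $b_\eps\to0$ with
$N_\eps(b_\eps)=0$, and we take $b=b_\eps$.

Now $Kg=g$. Moreover $\Pi^\pm f_i^\pm\to f_i^\pm$ in norm, while $g/\|g\|\to0$ weakly. So for
small $\eps$ the vectors $\Pi^+f_i^+$ and $g$ form a basis of the range of $\Pi^+$. The bilinear
form of $K-I$ vanishes on this basis, and hence $K=I$ on that range. Likewise $K=-I$ on the range
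of $\Pi^-$, which has the basis $\Pi^-f_i^-$. The data are therefore $(n',m_++1,m_-)$.

Finally, the Laplace transforms of these basis vectors converge pointwise on $(0,\infty)$ to
$F_i^\pm$ and $G_0$. The linear independence proved in Step~1 is detected at finitely many points,
so it persists for small $\eps$. This gives transversality.
\end{proof}

\begin{thm}\label{thm:exist}
Let $w(t)=t^\alpha$, and let $n,m_+,m_-$ be non-negative integers. Suppose that either\\
(i) $-1/2<\alpha<0$ and $n\ge\binom{m_+}2+\binom{m_-}2$, or\\
(ii) $\alpha>0$.\\
Then there is a finitely supported real measure $\mu$ on $\RR_-$ such that, with $h$ given by
\eqref{eq:diff}, we have $\dim\ker(\Gamma_{h,w}\mp I)=m_\pm$, and exactly $n$ eigenvalues of
$\Gamma_{h,w}$ have modulus greater than $1$.
\end{thm}

\begin{proof}
The function $h=0$ is transversal with data $(0,0,0)$, and changing the sign of $h$ interchanges
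$m_+$ and $m_-$. Repeated use of Lemma~\ref{lem:glue} thus gives a transversal $h_0\in\PP$ with
data $(n_0,m_+,m_-)$. Here $n_0\le\binom{m_+}2+\binom{m_-}2$ in case (i), and $n_0=0$ in
case (ii).

Two adjustments remain. For each we use Steps 2, 4 and 5 of the preceding proof with a different
operator $K'$, omitting $g$ and the equations $\Phi_i=0$. The matrix $A$ is then formed from the
functions \eqref{eq:trans} alone. All that is required of $K'$ is that $K'f_i^\pm=o(1)$, and that
for small $\eps$ the spectrum of $K_0+K'$ in fixed neighbourhoods of $\pm1$ should consist of
$m_\pm$ eigenvalues tending to $\pm1$.

First take $K'=2U_\eps R_0U_\eps^{-1}$. This adds one eigenvalue near $2$, and preserves $m_\pm$
and transversality. After $n-n_0$ such steps we may assume that $n_0=n$.

Next let $h_\eps$ be obtained from $h_0$ by replacing each $t^je^{-at}$ by
$\eps^{-j}(1-e^{-\eps t})^je^{-at}$, and take $K'=K_{h_\eps}-K_{h_0}$. By dominated convergence
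$K'\to0$ in Hilbert--Schmidt norm. The corrected impulse response
$h_\eps(t)+\sum_lb_le^{-p_lt}$ has data $(n,m_+,m_-)$, and it is a finite real linear combination
of decaying real exponentials.
\end{proof}

\begin{cor}\label{cor:types}
Let $w(t)=t^\alpha$, $n\ge0$ and $m\ge1$.\\
(i) If $-1/2<\alpha<0$ and $n\ge\lfloor(m-1)^2/4\rfloor$, then there is a finitely supported real
measure on $\RR_-$ for which $\Gamma_{h,w}$ has a singular value of type $(n,m)$.\\
(ii) If $-1/2<\alpha<0$ and $m\le4$, then type $(n,m)$ occurs for some compact $\Gamma_{h,w}$ if
and only if $m\le n+2$.\\
(iii) If $\alpha>0$, then the conclusion of (i) holds for all $n$ and $m$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:exist} with $m_+=\lceil m/2\rceil$ and $m_-=\lfloor m/2\rfloor$. Then
$\binom{m_+}2+\binom{m_-}2=\lfloor(m-1)^2/4\rfloor$. For $m\le4$ this number equals
$\max(m-2,0)$, so (ii) follows from (i) and Theorem~\ref{thm:upper}.
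\end{proof}

\begin{ex}
(i) Take distinct $x_1,x_2,x_3>0$, put $a_{ij}=(x_i+x_j)^{-1/2}$, and let
\[
h(t)=\sum_{i=1}^3\mu_ie^{-x_it},\qquad
\frac1{\mu_i}=a_{ii}-\frac{a_{ij}a_{il}}{a_{jl}}\quad\hbox{for }\{i,j,l\}=\{1,2,3\}.
\]
The last expression is non-zero because $(x_i-x_j)(x_i-x_l)\ne0$. The non-zero eigenvalues of
$\Theta$ are those of the matrix $(a_{ij})\diag(\mu_i)$, and $(a_{ij})-\diag(1/\mu_i)$ has rank
one. So $1$ is a double eigenvalue. For a Hankel operator of rank three, this would force the
remaining eigenvalue to be $-1$. For $\Theta$, Theorem~\ref{thm:upper}(ii) says that it is
strictly less than $-1$. When $(x_1,x_2,x_3)=(1,3,6)$ it is approximately $-1.57$.

\smallskip
(ii) Let $-1/2<\alpha<0$. The singular value $1$ of the system in Lemma~\ref{lem:block}(ii) has
type $(d,1)$, but the Laplace transform of $e_d$ is a multiple of $(p+1)^{\beta-d-1}$ and has no
zeros. Thus the inequality in Theorem~\ref{thm:zeros} can be strict even for a simple singular
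value, in contrast with the unweighted case.
\end{ex}

\begin{rem}
For $-1/2<\alpha<0$ our results leave undecided the types with
$m-2\le n<\lfloor(m-1)^2/4\rfloor$. The first of these is $(3,5)$: we do not know whether Glover's
operator can have $\sigma_4=\sigma_8>0$.
\end{rem}

\end{document}
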